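# How good is the smallest tied disparity? Tight guarantees for reweighted belief propagation with concave smoothness costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree reweighted belief propagation (TRBP) certifies a global minimum of a stereo energy when the ties in its beliefs can be resolved consistently. When the ties contain a frustrated cycle this certificate is lost, but the beliefs still suggest a disparity map.

In this paper we determine how good that map is when every pixel takes its smallest tied disparity. For nonnegative data costs, disparities $0,\dots,K$ and any nondecreasing concave smoothness cost, we show that at *every* fixed point its energy is within an explicit factor of the optimum. For each such cost the factor is tight up to an absolute constant. For the truncated linear cost $\min(|a-b|,T)$ with $2\le T\le K$, and ties among at most $r$ disparities, the factor is $\Theta(\min(r,K/T)^2)$, and no other choice among the tied disparities improves this order. No finite factor exists for the truncated quadratic $\min((a-b)^2,T^2)$ with $T\ge2$ and $K\ge7T$, or for total variation on a $5\times5$ window of flow vectors. The negative results are worst-case over fixed points and over nonnegative edge weights on the pixel grid.

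## 1 Introduction

Meltzer, Yanover and Weiss [7] used TRBP [11] to find global minima of stereo energies on benchmark images. Their main obstacle was that the beliefs had ties. They showed that an assignment maximizing all singleton and pairwise beliefs is optimal. On one image a frustrated cycle left no such assignment, and they had to condition on a pixel and run the algorithm again.

Suppose that we do not condition, and simply output the disparity of highest belief at each pixel. A typical implementation of "argmax" returns the first maximizer, which is the *smallest tied disparity*. How far from optimal can the result be?

For convex smoothness costs it is optimal. This is the argument of Schlesinger and Flach for submodular energies [8, 13]. But stereo energies are usually truncated in order to preserve depth edges [2], and for these the known results give no answer. Fixed points solve the linear programming (LP) relaxation when there are two labels [5], but not in general [4, 12]. Hence the factor $2+\sqrt2$ for rounding the LP with truncated linear costs [1] does not apply, and the factor of Gupta and Tardos [3] concerns a different algorithm. The certificates of [12] cover only some frustrated instances. The bounds of [9] concern ordinary belief propagation and the maximization of nonnegative rewards. We know of no earlier guarantee at arbitrary TRBP fixed points for truncated linear costs, or for concave costs in general.

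Here we give such a guarantee for every nondecreasing concave cost, together with matching examples. We also show that it can fail completely if the cost is not concave or the labels are not one-dimensional.

### 1.1 Reweighted Belief Propagation and Its Ties

On the 4-connected grid, consider the energy

$$E(x)=\sum_i\theta_i(x_i)+\sum_{ij}w_{ij}V(x_i,x_j),\qquad \theta_i\ge0,\quad w_{ij}\ge0. \tag{1}$$

The cost $V$ is symmetric, zero on the diagonal and positive elsewhere. In stereo the labels are $0,\dots,K$ and $V(a,b)=g(|a-b|)$.

As in [7], we use TRBP with $\rho_{ij}=1/2$. Write the message from $i$ to $j$ as $M_{ij}=-\frac12\log m_{ij}$, and define

$$B_i=\theta_i+\sum_jM_{ji},\qquad h_i=\min B_i,\qquad \beta_i=B_i-h_i,$$

$$R_{ij}(a,b)=w_{ij}V(a,b)-M_{ji}(a)-M_{ij}(b).$$

The belief at $i$ is proportional to $e^{-\beta_i}$, so the *tie set* $S_i=\{a:\beta_i(a)=0\}$ consists of its maximizers. An assignment is *tied* if $x_i\in S_i$ for all $i$.

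The messages are a fixed point exactly when, on each edge, $\min_a[R_{ij}(a,b)+\frac12\beta_i(a)]$ does not depend on $b$, and likewise in the other direction. Both constants equal $\min_{a,b}[R_{ij}(a,b)+\frac12\beta_i(a)+\frac12\beta_j(b)]$. Adding this number to one message normalizes them to zero:

$$\min_a\big[R_{ij}(a,b)+\tfrac12\beta_i(a)\big]=0\ \ \forall b,\qquad \min_b\big[R_{ij}(a,b)+\tfrac12\beta_j(b)\big]=0\ \ \forall a. \tag{2}$$

We restate the standard consequences [4, 11, 13].

**Arc Consistency Lemma:** At a fixed point, $\Phi=\sum_ih_i$ is at most $\min E$, and:

- **(T1)** $\theta_i(a)+\sum_jM_{ji}(a)=h_i$ for all $a\in S_i$.
- **(T2)** The restriction of $R_{ij}$ to $S_i\times S_j$ is nonnegative and has a zero in every row and every column.

**Proof:** We have $E(x)=\Phi+\sum_i\beta_i(x_i)+\sum_{ij}R_{ij}(x_i,x_j)$. By (2), $R_{ij}\ge-\frac12\beta_i$. Charge each edge to its left or upper endpoint. Each pixel is charged at most twice, so $E(x)\ge\Phi$.

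(T1) holds by definition. If $a\in S_i$, the first equation in (2) gives $R_{ij}(a,b)\ge0$ for all $b$. The second then gives a label $b$ with $R_{ij}(a,b)=\beta_j(b)=0$. Columns are symmetric. ∎

We call any nonempty sets and messages satisfying (T1) and (T2), on any multigraph with nonnegative costs, a *tie system* of value $\Phi$. Labels $a\in S_i$ and $b\in S_j$ with $R_{ij}(a,b)=0$ are *partners*. Averaging (T1) over arbitrary probability distributions $q_i$ on $S_i$ gives

$$\Phi=\sum_i\langle q_i,\theta_i\rangle+\sum_{ij}\big(\langle q_i,M_{ji}\rangle+\langle q_j,M_{ij}\rangle\big). \tag{3}$$

## 2 Theory

Let $g$ be nondecreasing and concave, so that $V$ is a metric. Put $D=g(K)$, let $T$ be the least $t$ with $g(t)=D$, and extend $g$ by $g(t)=D$ for $t>K$. Define

$$u(t)=D-g(|t|),\qquad I=\sum_{t\in\mathbb Z}u(t),\qquad \Gamma=\frac{g(1)K^2}{I}.$$

The function $u$ is convex on $t\ge0$ and vanishes for $|t|\ge T$. Since $u(t)\le g(1)(T-|t|)$ for $|t|\le T$, we have $I\le g(1)T^2$ and $\Gamma\ge1$.

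**Smallest Disparity Theorem:** Let $g$ be nondecreasing and concave. Consider any TRBP fixed point with $|S_i|\le r$ for all $i$. Let $x_i=\min S_i$ and $\Lambda=\min(K+2T,\,4rT)$. Then

$$\sum_i\theta_i(x_i)\le\Phi,\qquad \sum_{ij}w_{ij}V(x_i,x_j)\le\frac{g(1)\Lambda^2}{I}\,\Phi. \tag{4}$$

In particular, $E(x)\le10\,\Gamma\min E$. For the truncated linear cost,

$$E(x)\le\big(1+\min(K/T+2,\,4r)^2\big)\min E.$$

Table 1 illustrates the theorem. The factors do not depend on the image size, the weights or the number of frustrated cycles.

| $g(t)$ | $t$ | $\sqrt t$ | $\log(1+t)$ | $\min(t,T)$ | $\min(t,1)$ |
|---|---|---|---|---|---|
| Order of $\Gamma$ | $1$ | $\sqrt K$ | $K$ | $K^2/T^2$ | $K^2$ |

Table 1: The worst-case factor of the smallest tied disparity, up to absolute constants.

The proof applies (3) twice. Point masses at the $x_i$ bound the data cost. They cannot bound the smoothness cost, because truncation allows an edge term in (3) to vanish even when $x_i\ne x_j$. For this we need a distribution that responds to every change of the smallest disparity and never makes an edge term negative.

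Given a finite nonempty set $S$ of integers, pick a uniform real point within distance $T$ of $S$ and round it to the nearest element of $S$. Call the resulting distribution $q_S$. Explicitly, $q_S=m_S/L(S)$, where $L(S)$ is the length of $S+[-T,T]$ and

$$m_S(a)=\tfrac12\ell(\text{gap to the left of }a)+\tfrac12\ell(\text{gap to the right of }a),\qquad \ell(t)=\min(t,2T).$$

The two outer gaps are infinite. For example, with $T=2$ and $S=\{0,1,2,10\}$ the weights $m_S$ are $2.5,\,1,\,2.5,\,4$.

Call $f$ *$w$-Lipschitz* if $|f(a)-f(b)|\le wV(a,b)$ for all $a,b$.

**Insertion Lemma:** Let $c\notin S$ and $S'=S\cup\{c\}$. Suppose that $f$ is $w$-Lipschitz and that $f(c)-f(b)=wV(b,c)$ for some $b\in S$. Then

$$\langle q_{S'}-q_S,f\rangle\ \ge\ wI\left(\frac1{L(S)}-\frac1{L(S')}\right)\ \ge\ 0.$$

**Proof:** Write $u_a=u(a-b)$. Add a constant to $f$ so that $f(b)=-wD$. Then $f(a)\le-wu_a$ for all $a$, with equality at $c$. Inserting $c$ does not increase any old weight and does not decrease $L$, so $q_{S'}\le q_S$ on $S$. Therefore

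$$\langle q_{S'}-q_S,f\rangle\ge w\left(\frac{A(S)}{L(S)}-\frac{A(S')}{L(S')}\right),\qquad A(S)=\sum_{a\in S}m_S(a)u_a.$$

It suffices to prove that $A(S')\le A(S)$ and $A(S)\ge I$.

A gap with endpoints $y<z$ contributes $\frac12\ell(z-y)(u_y+u_z)$ to $A$, where $u=0$ at an infinite endpoint. By symmetry, assume that $c$ falls in a gap with $b\le y<c<z\le\infty$. Put $s=c-y$ and $t=z-c$. We need

$$\ell(s)(u_y+u_c)+\ell(t)(u_c+u_z)\le\ell(s+t)(u_y+u_z). \tag{5}$$

If $s+t\le2T$, this reads $(s+t)u_c\le tu_y+su_z$, which is convexity.

If $s+t>2T$, then $u_z=0$ and the right side is $2Tu_y$. When $s\ge T$ we also have $u_c=0$, and (5) follows. When $s<T$, convexity and $u_{y+T}=0$ give $u_c\le(1-s/T)u_y$. The left side is then at most

$$su_y+(s+2T)(1-s/T)u_y=(2T-s^2/T)u_y.$$

This proves (5).

Thus inserting any integer into a finite set containing $b$ does not increase $A$. Once all integers within distance $T$ of $b$ are present, every $a$ with $u_a>0$ has weight 1, and $A=I$. Hence $A(S)\ge I$. ∎

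**Proof of the theorem:** Fix an edge $ij$ of weight $w$, named so that $x_i\le x_j$. We first replace its two messages by a single function, as is usual for metric costs [6]:

$$f(t)=\min_{b\in S_j}\big[wV(t,b)-M_{ij}(b)\big].$$

This function is $w$-Lipschitz, and it equals $M_{ji}$ on $S_i$ by (T2). For $b\in S_j$ with partner $a$,

$$-M_{ij}(b)\ge f(b)\ge f(a)-wV(a,b)=-M_{ij}(b).$$

So $f=-M_{ij}$ on $S_j$. The edge term in (3) is therefore $\langle q_i-q_j,f\rangle$, and partners satisfy $f(a)-f(b)=wV(a,b)$.

Let $b\in S_j$ be a partner of $x_i$. Since $x_i\le x_j\le b$,

$$f(x_i)-f(b)=wV(x_i,b)\ge wV(x_j,b)\ge f(x_j)-f(b).$$

Thus all edge terms in (3) are nonnegative when $q_i$ is the point mass at $x_i$. This gives the first inequality in (4).

Now take $q_i=q_{S_i}$, and let $W=S_i\cup S_j$. Insert the elements of $S_i\setminus S_j$ into $S_j$ one at a time. Each has a partner in $S_j$, so the Insertion Lemma applies, and the bounds telescope:

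$$\langle q_W-q_{S_j},f\rangle\ge wI\left(\frac1{L(S_j)}-\frac1{L(W)}\right).$$

Inserting $S_j\setminus S_i$ into $S_i$, with the function $-f$, gives $\langle q_{S_i}-q_W,f\rangle\ge0$.

We have $L(S_j)\le L(W)\le\Lambda$. The set $W$ contains a point at distance $d=x_j-x_i$ to the left of $\min S_j$, so

$$L(W)-L(S_j)\ge\min(d,2T)\ge g(d)/g(1).$$

Combining these inequalities,

$$\langle q_{S_i}-q_{S_j},f\rangle\ge\frac{I}{g(1)\Lambda^2}\,wV(x_i,x_j).$$

Summing over edges, and using (3) and $\theta\ge0$, gives the second inequality in (4). The remaining claims follow from $\Lambda\le3K$, from $\Gamma\ge1$, and from $I=T^2$ for the truncated linear cost. ∎

The ties reported on the benchmark images in [7] were between the disparities on the two sides of a depth edge. Two-way ties admit a better bound without concavity, using the half-integral solutions familiar from [5].

**Observation:** If $g$ is nondecreasing and $|S_i|\le2$ for all $i$, then the smallest tied assignment satisfies $E(x)\le2\Phi$.

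**Proof:** Write $S_i=\{x_i,y_i\}$ with $x_i\le y_i$, and take $q_i$ uniform in (3). By (T2), either $(x_i,x_j)$ and $(y_i,y_j)$ are both pairs of partners, or $(x_i,y_j)$ and $(y_i,x_j)$ are. The edge term is half the total cost of the two pairs. In either case one pair costs at least $w_{ij}V(x_i,x_j)$. Also $\langle q_i,\theta_i\rangle\ge\frac12\theta_i(x_i)$. ∎

## 3 Worst-Case Examples

We build tie systems on small multigraphs and then turn them into TRBP fixed points on a grid. Each example contains a good assignment that the beliefs reject.

Call a label $*$ *spare* if it meets three conditions:

- It belongs to no $S_i$.
- $V(a,*)+V(*,b)>V(a,b)$ for all $a,b\in\bigcup_iS_i$.
- Messages and data costs are defined at $*$ so that adding $*$ to every set gives another tie system, with $R_{ij}(*,*)=0$ on every edge.

The constant assignment $*$ then has energy $\Phi$.

**Realization Lemma:** Take a tie system of value $\Phi$ on a planar multigraph, with a spare label. Let $Q$ be the least energy of a tied assignment. For every $\epsilon>0$ there is a grid energy (1) with the same $V$ and $\min E\le\Phi+\epsilon$, and a TRBP fixed point for it at which every tied assignment costs at least $Q$. The tie sets are among the given sets. In the stereo case, the smallest tied assignment costs at least as much as on the multigraph.

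**Proof:** Every planar multigraph is a minor of a large grid. So we can replace the vertices by disjoint trees of pixels, and the edges by distinct grid edges outside those trees. All pixels of a tree receive the set of its vertex. The root receives that vertex's $\theta$ and $h$, and the other pixels receive zero.

Working from the leaves, choose messages $M_{ij}=-M_{ji}$ on tree edges so that the incoming messages sum to zero at each non-root pixel, including at $*$. The root then receives the same sum as the original vertex. Give tree edges weights so large that (T2) holds, with and without $*$, and that any disagreement inside a tree costs more than $Q$. Unused edges get zero weight and zero messages. Unused pixels get any one of the given sets and zero costs.

Next we make $*$ slightly worse than tied. On an edge with $w_{ij}>0$, the value $\xi=M_{ji}(*)=-M_{ij}(*)$ satisfies

$$\max_{a\in S_i}\big[M_{ji}(a)-w_{ij}V(a,*)\big]\le\xi\le\min_{b\in S_j}\big[w_{ij}V(*,b)-M_{ij}(b)\big].$$

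This interval has positive length, by (T2) and the strict inequality for $*$. For small $\delta>0$, move $\xi$ by at most $\delta$ so that it is at least $\delta$ from both ends. Set $M_{ji}(*)=\xi+\delta/4$ and $M_{ij}(*)=-\xi+\delta/4$. Adjust each $\theta_i(*)$, by at most $6\delta$, so that $\beta_i(*)=\delta$.

On these edges $R_{ij}(*,*)=-\delta/2$, while $R_{ij}(a,*)$ and $R_{ij}(*,b)$ are positive for $a\in S_i$ and $b\in S_j$. On edges of weight zero, $R_{ij}=0$. Hence (2) holds when the labels at each pixel are restricted to $S_i\cup\{*\}$.

For any other label $b$ at $j$, define $M_{ij}(b)$ by the first equation in (2), with $a$ restricted to $S_i\cup\{*\}$. Give all these other labels data costs so large that they are not tied and attain no minimum in (2). We now have a fixed point. Finally, add $6\delta$ to every data cost to restore nonnegativity. On a grid of $N$ pixels, the constant assignment $*$ costs at most $\Phi+12N\delta$. ∎

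Say that an edge *carries $f$ to $i$* if $M_{ji}=f$ and $M_{ij}=-f$, where $f$ is $w_{ij}$-Lipschitz on $S_i\cup S_j\cup\{*\}$. On such an edge $R_{ij}\ge0$, and every common label is its own partner. Only the remaining labels need to be checked for (T2).

**Tightness Theorem:** Let $g$ be nondecreasing and concave, and let $K\ge5$. In each case below there is a grid energy with $\min E>0$ and a TRBP fixed point with the stated property.

1. The smallest tied assignment costs at least $\frac{\Gamma}{32}\min E$.
2. If $g(2)=2g(1)$, every tied assignment costs at least $\frac{\Gamma}{32}\min E$.
3. If $g(t)=\min(t,T)$ with $T\ge2$, and $\mu=\min(r,K/T)\ge5$, then all $|S_i|\le r$ and every tied assignment costs at least $\frac{\mu^2}{729}\min E$.

**Proof:** Choose positive integers $n,\sigma$ with $4n\sigma+1\le K$. After translating the disparities, take vertices $v_0,\dots,v_n$ with nested sets

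$$S_j=\{\sigma t:\ t\in\mathbb Z,\ |t|\le n+j\},\qquad *=2n\sigma+1.$$

For each $b\in S_0$ and each $j<n$, join $v_j$ to $v_{j+1}$ by a unit-weight edge carrying $-u(\cdot-b)$ to $v_{j+1}$. Since $u(0)-u(a-b)=V(a,b)$, every label of $S_{j+1}$ has partner $b$.

Let $P=\sum_{b\in S_0}u(\cdot-b)$. The incoming messages sum to $P$ at $v_0$, to $-P$ at $v_n$, and to zero elsewhere. Give $v_0$ data cost $\max P-P$, give $v_n$ data cost $P$, and give the other vertices zero. This is a tie system with $\Phi=\max P>0$. The label $*$ is spare: it exceeds all the tied labels, which gives the strict inequality. The smallest tied assignment moves by $\sigma$ at each step, so it costs at least

$$n(2n+1)\,g(\sigma). \tag{6}$$

If $g(2\sigma)=2g(\sigma)$, we can force every tied assignment to pay this much. For each $j$ and each $c\in S_j$ other than its two extremes, attach to $v_j$ a leaf with set $S_j\setminus\{c\}$ and zero data cost. Use two edges of weight $H$, carrying $H\psi$ and $-H\psi$ to $v_j$, where

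$$\psi(t)=g(\sigma)\operatorname{sign}(t-c).$$

The assumption on $g$ makes $\psi$ 1-Lipschitz on the labels in use. The label $c$ has partner $c-\sigma$ on the first edge and $c+\sigma$ on the second. The messages cancel, so $\Phi$ is unchanged.

If $v_j$ takes the label $c$, the leaf must disagree with it, which costs more than (6) for large $H$. Otherwise every $v_j$ takes an extreme of $S_j$. Consecutive vertices then differ by at least $\sigma$, and the cost is again at least (6).

For parts 1 and 2, take $\sigma=1$ and $n=\lfloor(K-1)/4\rfloor\ge K/8$. Then $\Phi\le I$, and (6) exceeds $g(1)K^2/32$.

For part 3, take $\sigma=\lfloor T/2\rfloor\ge T/3$ and $n=\lfloor(\mu-1)/4\rfloor\ge\mu/9$. The sets have at most $4n+1\le r$ elements. At most six terms of $P$ are nonzero at any label, so $\Phi\le6T\le18\sigma$. Thus (6) exceeds $\mu^2\Phi/729$.

In each case, apply the Realization Lemma with small $\epsilon$. ∎

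The next theorem shows that the guarantee depends on the shape of the cost and on the geometry of the labels.

**No Guarantee Theorem:** Suppose that one of the following holds.

1. The labels are $0,\dots,K$ with $K\ge7T$, the function $g$ is nondecreasing and constant from $T$ on, and $V$ violates the triangle inequality. An example is $g(t)=\min(t^2,T^2)$ with $T\ge2$.
2. The labels are the flow vectors $\{-2,\dots,2\}^2$, and $V(a,b)=\min(\|a-b\|_p,T)$ with $1\le p<\infty$ and $2\le T\le\infty$.

Then for every $C$ there is a grid energy and a TRBP fixed point at which every tied assignment costs more than $C\min E$.

**Proof:** By the Realization Lemma, it suffices to find a planar tie system with a spare label, $\Phi=0$ and $Q>0$.

A *drain for $Z\subseteq S$* is a tie system with a spare label on a rooted tree, with parallel edges and loops allowed, such that all $h_i=0$, the root has set $S$, and the root's data cost is positive on $Z$. We specify a drain by its messages, since each data cost is minus the incoming sum. That sum must be nonpositive at every vertex, and negative on $Z$ at the root. Drains can be multiplied by positive constants. Gluing two drains at roots with the same set gives a drain for the union of their sets $Z$.

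*Case 1.* Translate the labels to include $-3T,\dots,4T$. We use $*=4T$ and sets inside $[-3T,3T]$, so $V(a,*)=D=g(T)$ for all tied labels $a$. All messages will vanish at $*$.

For $z\in S'\subseteq S$, define a unit-weight edge *pointing at $z$* by the incoming messages

$$M(a)=V(a,z)-D\quad(a\in S),\qquad M'(b)=\min_{a\in S}\big[V(a,b)-M(a)\big]\quad(b\in S').$$

Its table $R$ is nonnegative, every column has a zero, and column $z$ is entirely zero. So (T2) holds. Also $M\le0$ and $M'\le-M\le D$, so the conditions at $*$ hold.

Choose integers $s,t$ with $V(s,t)>V(s,0)+V(0,t)$. Both terms on the right are less than $D$, so $|s|,|t|<T$. Suppose that $S$ contains $c$, $c+s$ and $c+t$. Put a loop pointing at $c+t$ on a vertex with set $S$. It contributes $M+M'\le0$, and taking $a=c+s$ gives

$$M(c)+M'(c)\le V(0,t)+V(s,0)-V(s,t)<0.$$

So this loop is a drain for $\{c\}\subseteq S$.

Take vertices $v_0,v_1$ whose sets are the integer intervals $S_0=[-2T,2T]$ and $S_1=[-3T,3T]$. Join them by an edge pointing at $0$. Its message to $v_1$ is nonpositive, and its message to $v_0$ is nonpositive outside $[-T,T]$. Attach to $v_0$ a drain for $[-T,T]$, scaled to make the incoming sum nonpositive. Attach to $v_1$ a drain for $S_0$.

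The result has $\Phi=0$. If $v_1$ takes a label in $S_0$, it pays a positive data cost. Otherwise it disagrees with $v_0$. Hence $Q>0$.

*Case 2.* Call two labels *adjacent* if they differ by a unit coordinate vector, and put $\eta=2^{1/p}-1\in(0,1]$. Adjacent labels have $V=1$. Other distinct labels have $V\ge1+\eta$. Opposite neighbors of a label have $V=2$.

We use $*=(2,2)$ and sets inside $\{-2,\dots,1\}\times\{-2,\dots,2\}$. Replacing $*$ by $(1,2)$ strictly shortens its $p$-norm distance to each such label. This gives the strict inequality required of $*$, and the inequality survives truncation. We need two constructions.

*(a) If $c\in S$ has three neighbors in $S$, there is a drain for $\{c\}\subseteq S$.* Name them $b_1,b_2,b_3$, with $b_1,b_2$ opposite. Put $\omega=2\eta/(1+\eta)\le1$, and define:

| | $c$ | $b_1$ | $b_2$ | $b_3$ |
|---|---|---|---|---|
| $f_1$ | $0$ | $-1$ | $1$ | $\eta$ |
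| $f_2$ | $0$ | $1$ | $-1$ | $\eta$ |
| $f_3$ | $0$ | $\eta$ | $\eta$ | $-1$ |

Any other label $t$, including $*$, is nonadjacent to $b_k$ for some $k\in\{1,2\}$. Set $f_k(t)=\omega\eta$ for one such $k$, and set the other two functions to zero at $t$.

Each $f_k$ is 1-Lipschitz. Indeed, away from $b_k$ its values lie in $[0,1]$. They vanish next to $b_k$, and can exceed $\eta$ only at the neighbor of $c$ opposite $b_k$.

The sum $f_1+f_2+\omega f_3$ is zero at $c$ and equals $\omega\eta$ everywhere else. Attach a leaf with set $S\setminus\{c\}$ by three edges of weights $1,1,\omega$, carrying $f_1-\omega\eta$, $f_2$ and $\omega f_3$ to the root. On edge $k$, the label $c$ has partner $b_k$. This is the required drain.

*(b) Suppose there is a drain for $Z\subseteq S$. Let $b\in Z$ be nonadjacent to $*$, and suppose that all its neighbors in $S$ lie in $Z$. If $c\notin S$ is adjacent to $b$, there is a drain for $Z\cup\{c\}\subseteq S\cup\{c\}$.* Let $f(b)=-1-\eta$, let $f=-\eta$ on the rest of $Z\cup\{c\}$, and let $f=0$ elsewhere. This function is 1-Lipschitz on $S\cup\{c,*\}$. Add a new root with set $S\cup\{c\}$, joined to the old root by a unit-weight edge carrying $f$ to the new root. The label $c$ has partner $b$. The old root receives $-f$, which vanishes on $S\setminus Z$, so scaling up the old drain keeps its incoming sum nonpositive.

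Now start with $S=\{-1,0\}\times\{-2,\dots,2\}$. By (a), there is a drain for all of $S$ except its four corners. Use (b) to add $(1,0)$ from $(0,0)$, then $(1,\pm1)$ from $(1,0)$, and then $(1,\pm2)$ from $(1,\pm1)$. No label used as $b$ is adjacent to a corner or to $*$. Add the column with first coordinate $-2$ in the same way.

Each original corner now has three neighbors in the set, so (a) applies to it. We obtain a drain whose root has positive data cost on *every* tied label. Hence $\Phi=0$ and $Q>0$. ∎

## 4 Discussion

A frustrated cycle removes the optimality certificate of [7], but for concave costs it leaves an approximation guarantee, obtained with no search and no conditioning. The proof of (4) uses only (T1) and (T2). It therefore applies on any graph and to any arc consistent reparameterization, including the limit of max-sum diffusion, which is known to converge [10].

For truncated linear costs the LP relaxation is within a constant factor of the optimum [1]. The quadratic loss thus comes from stopping at a fixed point and trusting its ties, and it requires many disparities to be tied at once. For truncated quadratic costs and for optical flow, trusting the ties can be arbitrarily costly.

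The results concern exact fixed points. Our examples use widely varying edge weights, including zero, and we have not shown that TRBP reaches them from uniform messages. Whether that initialization gives a better guarantee is open. We also leave open the truncated costs that are metrics but are not concave. When $g(2)<2g(1)$, our lower bound applies only to the smallest tied disparity, and other ways of breaking ties may do better.

## References

[1] C. Chekuri, S. Khanna, J. Naor, and L. Zosin. A linear programming formulation and approximation algorithms for the metric labeling problem. *SIAM Journal on Discrete Mathematics*, 18(3), 2005.

[2] P. Felzenszwalb and D. Huttenlocher. Efficient belief propagation for early vision. In *CVPR*, 2004.

[3] A. Gupta and É. Tardos. A constant factor approximation algorithm for a class of classification problems. In *STOC*, 2000.

[4] V. Kolmogorov. Convergent tree-reweighted message passing for energy minimization. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 28(10), 2006.

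[5] V. Kolmogorov and M. J. Wainwright. On the optimality of tree-reweighted max-product message-passing. In *UAI*, 2005.

[6] N. Komodakis and G. Tziritas. Approximate labeling via graph cuts based on linear programming. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 29(8), 2007.

[7] T. Meltzer, C. Yanover, and Y. Weiss. Globally optimal solutions for energy minimization in stereo vision using reweighted belief propagation. In *ICCV*, 2005.

[8] M. I. Schlesinger and B. Flach. Some solvable subclasses of structural recognition problems. In *Czech Pattern Recognition Workshop*, 2000.

[9] M. Vinyals, J. Cerquides, A. Farinelli, and J. A. Rodríguez-Aguilar. Worst-case bounds on the quality of max-product fixed-points. In *NIPS*, 2010.

[10] V. Voráček and T. Werner. Convergence of some convex message passing algorithms to a fixed point. In *ICML*, 2024.

[11] M. J. Wainwright, T. Jaakkola, and A. S. Willsky. MAP estimation via agreement on trees: message-passing and linear programming. *IEEE Transactions on Information Theory*, 51(11), 2005.

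[12] Y. Weiss, C. Yanover, and T. Meltzer. MAP estimation, linear programming and belief propagation with convex free energies. In *UAI*, 2007.

[13] T. Werner. A linear programming approach to max-sum problem: a review. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 29(7), 2007.
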